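# Suboptimal Explicit Receding Horizon Control with Tolerances and Complexity Independent of the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suboptimal explicit receding horizon control (RHC) laws can be obtained by relaxing the optimality conditions of the underlying optimal control problem. The usual a priori conditions for stability compare the error with the one-step decrease of a Lyapunov function, and become arbitrarily strict for fast-sampled or weakly actuated plants. In this paper, we show that the dependence on the dynamics can be removed. We consider a stabilizable linear system of order $n$, a positive-definite quadratic stage cost, and a compact convex constraint set with the origin in its interior. Let $\kappa$ be the ratio of the outer to the inner radius of this set in the norm of the stage cost. For $0<\epsilon\le 1/2$, we construct a relaxation and a tolerance such that every feedback law within the tolerance fulfills the constraints, is stabilizing, and has a cost within a factor $1+\epsilon$ of the infinite-horizon optimum, on the maximal stabilizable set scaled by $1-\epsilon$. In coordinates computed from the Riccati equation, the tolerance depends only on $n,\kappa,\epsilon$. Consequently, these properties are achieved by a piecewise affine law with at most $(2^n\kappa/\epsilon)^{O(n^6)}$ cells, whatever the system matrices, the number of inputs, and the number of constraints.

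**Key Words.** Receding horizon control, model predictive control, multiparametric programming, error bounds, multiple time scales, piecewise affine control.

## 1. Introduction

For a linear system with linear constraints and a quadratic cost, receding horizon control (RHC) is a piecewise affine state feedback, which can be computed offline (Ref. 1). This explicit form is intended for small plants that are sampled fast. Fast sampling, however, calls for long horizons, and the number of polyhedral cells tends to grow quickly with the horizon.

Bemporad and Filippi (Ref. 2) proposed to reduce the number of cells by relaxing the Karush-Kuhn-Tucker (KKT) conditions while retaining primal feasibility. They proved closed-loop stability when the resulting loss over the whole horizon is smaller than the cost of a single stage. For a slow plant, this is a vanishing fraction of the optimal value. They gave no bound on the number of cells. In their conclusions, they asked whether the restriction which stability places on the relaxation is fundamental or is due to the Lyapunov function used in the proof.

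Later approximation schemes use orthogonal search trees (Ref. 3), simplicial interpolation (Ref. 4), polytopic approximation of the value function (Ref. 5), or constraints tightened against input errors (Ref. 6). Li and You (Ref. 7) recently bounded the size of a ReLU network which approximates an RHC law with closed-loop guarantees. Their bounds involve the Lipschitz constant of the exact law and the rate of decrease of its value function. For a given continuous-time plant, the fast-sampling limit is studied in Refs. 8–9. All these results concern a fixed plant. To our knowledge, none gives a tolerance or a complexity which stays bounded as the dynamics vary.

In this paper, we give bounds of this kind. We assume that the stage cost is positive definite and that the constraint set is compact and convex, with the origin in its interior and eccentricity $\kappa$ in the norm of the stage cost. We give up a fraction $\epsilon$ of the maximal stabilizable set and a factor $1+\epsilon$ in the cost. Complementarity is relaxed in a prescribed way, by making the multipliers a fixed function of the slacks.

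Our main result, Theorem 5.2, states that the remaining optimality condition may then be violated, at every stage of every prediction, by an amount which in normalized coordinates depends only on $n,\kappa,\epsilon$. Constraint fulfillment, stability, and near-optimality are preserved. The relaxed law also has a Lipschitz constant depending only on $n,\kappa,\epsilon$. Hence, one linear gain and a table of offsets on a uniform grid suffice, and for fixed $n$ the size of the table is polynomial in $\kappa/\epsilon$ (Theorem 5.3). No assumption is made on damping, on the degree of controllability, or on the separation of time scales. The exponents are large, and the results are not meant as design formulas.

The proofs rest on two estimates in the supremum norm over time. Theorem 4.1 bounds the error caused by relaxing stationarity, and Theorem 4.2 bounds the constraint violation caused by relaxing complementarity. The known estimates on the decay of sensitivity in optimal control (Refs. 10–11) have constants which depend on regularity or controllability margins. Ours use only the fact that a system of order $n$ has at most $n$ time scales. Their closest relative is the bound of Ref. 12 on the peak gain of a linear time-invariant system in terms of its order and its energy gain.

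Several ingredients are borrowed. Smooth penalties and barriers were used in RHC in Ref. 13, and in Ref. 14 specifically to make the law easier to approximate. The prestabilized input is that of Ref. 15. Our normal form is a rescaled version of the triangular orthonormal realizations of Ref. 16. The use of cutoff functions follows the Caccioppoli inequality of elliptic regularity theory (Ref. 17), and the pigeonhole argument in Section 4.3 is the standard density bound for Bohr sets (Ref. 18).

## 2. Receding Horizon Control

Consider the system

$$x_{t+1}=Ax_t+Bu_t,\tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$, and $(A,B)$ is stabilizable, under the constraints

$$(x_t,u_t)\in\mathcal Z,\qquad t\ge0.\tag{2}$$

The set $\mathcal Z$ is compact and convex and contains the origin in its interior. It may be a polytope with any number of facets. The stage cost is $|y_t|^2$, where $y_t\triangleq W^{1/2}[x_t'\ u_t']'$, the weight $W$ is positive definite, and $|\cdot|$ is the Euclidean norm. Let $Z\triangleq W^{1/2}\mathcal Z$, and let $\mathbb B$ be the closed unit ball. Multiplying $W$ by a positive scalar does not affect ratios of costs, so we assume that

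$$\mathbb B\subseteq Z\subseteq\kappa\mathbb B.\tag{3}$$

Note that $\kappa$ does not depend on $A$ and $B$.

Our benchmark is the infinite-horizon optimum

$$J^*(x)\triangleq\min\Big\{\sum_{t\ge0}|y_t|^2:\ (1),\ (2),\ x_0=x\Big\},\qquad X\triangleq\{x:J^*(x)<\infty\}.\tag{4}$$

For $x\in X$, the minimum is attained, since it is the squared distance from the origin to a closed convex subset of $\ell_2$. The set $X$ is a convex neighborhood of the origin. It consists of all the states which can be steered to the origin asymptotically under (2). Thus, whatever its horizon, no stabilizing RHC law has a larger admissible domain than $X$ or a smaller closed-loop cost than $J^*$.

Let $P$ be the stabilizing solution of the Riccati equation of the unconstrained problem, and let $K$ be the optimal gain. Put $S\triangleq W_{uu}+B'PB$, where $W_{uu}$ is the input block of $W$. The matrices $P$ and $S$ are positive definite. We define a new input $v_t$ by (5a), and completion of squares gives (5b):

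$$u_t=Kx_t+S^{-1/2}v_t,\tag{5a}$$

$$|y_t|^2+x_{t+1}'Px_{t+1}=x_t'Px_t+|v_t|^2.\tag{5b}$$

Throughout the paper, $c$ denotes a positive absolute constant, which may change from one occurrence to the next. We write $a\lesssim b$ if $a\le2^{cn}b$. An asterisk on a vector or a matrix denotes the conjugate transpose.

## 3. Time Scales of a Linear System

**3.1. Normal Form.** We first choose coordinates in which the only small parameters of the system are $n$ rates $r_1,\dots,r_n$.

**Lemma 3.1.** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A+BK$, ordered by nonincreasing modulus. Let

$$r_j\triangleq1-|\lambda_j|^2,\qquad\Lambda\triangleq\operatorname{diag}(\lambda_j),\qquad R\triangleq\operatorname{diag}(r_j).$$

There is an injective linear map $x\mapsto\xi(x)$ from $\mathbb R^n$ to $\mathbb C^n$ under which the system becomes

$$\xi_{t+1}=\Lambda\xi_t+Rg_t,\qquad g_t\triangleq L\xi_t+Fv_t,\tag{6a}$$

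$$y_t=C\xi_t+Dv_t.\tag{6b}$$

Here, $L$ is strictly lower triangular. The entries of $L$, the rows of $F$, the columns of $C$, and the matrix $D$ all have norm at most one. Every complex solution of (6) satisfies also

$$\xi_t=\Lambda^*\xi_{t+1}+R(L^*\xi_{t+1}+C^*y_t),\qquad v_t=F^*\xi_{t+1}+D^*y_t.\tag{7}$$

**Proof.** Choose a unitary matrix $U$ such that

$$\hat A\triangleq U^*P^{1/2}(A+BK)P^{-1/2}U$$

is lower triangular with diagonal $\Lambda$. Put $\zeta=U^*P^{1/2}x$ and $\xi=R^{1/2}\zeta$. By (5b), the map $(\zeta_t,v_t)\mapsto(\zeta_{t+1},y_t)$ extends to a complex linear isometry. Define $L,F,C,D$ by writing its matrix as

$$\begin{bmatrix}\Lambda+R^{1/2}LR^{1/2}&R^{1/2}F\\ CR^{1/2}&D\end{bmatrix}.$$

This gives (6). The adjoint of an isometry is a left inverse, which gives (7).

Every submatrix has norm at most one. Since the $j$th row and the $j$th column contain $\lambda_j$, the bounds on $F,C,D$ follow. For $i>j$, let $M$ be the principal $2\times2$ submatrix of $\hat A$ with indices $j,i$. Then,

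$$0\le\det(I-M^*M)=r_ir_j-|\hat A_{ij}|^2,$$

and so $|L_{ij}|\le1$. □

We fix a real nonsingular matrix $E$ such that $|Ex|=|\xi(x)|$ for all $x$.

**Definition 3.1.** A trajectory is a square-summable complex solution $(\xi_t,v_t,y_t)_{t\ge0}$ of (6). It is real if it comes from a real solution of (1).

We often denote a trajectory by $y$ alone, since (7) determines $\xi$ and $v$ from $y$. Every $\xi_0$ and every $v\in\ell_2$ generate a trajectory, and

$$\sum_t|y_t|^2=\xi_0^*R^{-1}\xi_0+\sum_t|v_t|^2.\tag{8}$$

For a real trajectory, $\xi_0^*R^{-1}\xi_0=x_0'Px_0$.

**3.2. Costates and Averages.** The time scales of the system are

$$\tau_j\triangleq\lceil1/r_j\rceil,\quad j=1,\dots,n,\qquad\tau_{n+1}\triangleq1,$$

so that $\tau_1\ge\dots\ge\tau_{n+1}$ and $1\le r_j\tau_j\le2$. For a bounded sequence $f$, an integer $\tau\ge1$, and $p\in\{1,2\}$, let

$$\|f\|_{\tau,p}\triangleq\sup_{s\ge0}\Big[(1/\tau)\sum_{t=s}^{s+\tau-1}|f_t|^p\Big]^{1/p}.$$

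Then, $\|f\|_{1,p}=\|f\|_\infty$ and $\|f\|_{\tau,1}\le\|f\|_{\tau,2}$. Moreover,

$$\|f\|_{\tau',p}\le2\|f\|_{\tau,p},\qquad\|f\|_{\tau,p}\le(\tau'/\tau)\|f\|_{\tau',p},\qquad\text{if }\tau\le\tau'.\tag{9}$$

**Lemma 3.2.** Let $f$ be a bounded sequence in $\mathbb C^n$, and let $\pi$ be the unique bounded solution of

$$\pi_t=\Lambda^*\pi_{t+1}+R\sigma_t,\qquad\sigma_t\triangleq L^*\pi_{t+1}+f_t.\tag{10}$$

Let $\|\cdot\|$ be the $\ell_2$ norm or any of the norms $\|\cdot\|_{\tau,p}$. Then,

$$\|\pi\|+\|\sigma\|\lesssim\|f\|,\qquad|\pi_{j,t}|\lesssim\|f\|_{\tau_j,1},\quad\text{for all }j,t.\tag{11}$$

**Proof.** Existence and uniqueness hold because $\Lambda^*+RL^*$ has spectral radius less than one. The $j$th entry satisfies

$$\pi_{j,t}=r_j\sum_{i\ge0}\bar\lambda_j^{\,i}\sigma_{j,t+i},\qquad r_j\sum_{i\ge0}|\lambda_j|^i\le2.$$

A forward shift does not increase the norm. Hence,

$$\|\pi_j\|\le2\|\sigma_j\|,\qquad\|\sigma_j\|\le\|f\|+\sum_{i>j}\|\pi_i\|.$$

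Backward induction on $j$ gives $\|\sigma_j\|\le3^{n-j}\|f\|$, which proves the first bound. For the second, split the series into blocks of length $\tau_j$. Since $|\lambda_j|^{\tau_j}\le e^{-1/2}$, we get $|\pi_{j,t}|\le6\|\sigma_j\|_{\tau_j,1}$. □

**Definition 3.2.** Let $\mu$ be a square-summable sequence in $\mathbb C^{n+n_u}$. Its costate is the solution $\pi$ of (10) with $f_t=C^*\mu_t$. Its residual is

$$w_t\triangleq F^*\pi_{t+1}+D^*\mu_t.$$

By (7), the costate and the residual of a trajectory $y$ are its own state $\xi$ and input $v$. Therefore, Lemma 3.2 bounds also $\xi,v,g$ in terms of $y$.

**3.3. Local Estimate.** For integers $s\ge0$ and $\tau\ge1$, define the cutoff function and the window

$$\chi_t\triangleq\max\{0,\,1-\operatorname{dist}(t,[s,s+\tau-1])/\tau\},\qquad\mathcal I\triangleq\{t\ge0:s-\tau<t<s+2\tau\}.$$

The window has at most $3\tau$ elements, and $\chi_0=0$ if $s\ge\tau$. We denote by $\xi^{\le k}$ the vector of the first $k$ entries of $\xi$, which are the slowest ones. For $k=0$, its norm is zero.

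**Lemma 3.3.** Let $(\xi,v,y)$ be a trajectory, and let $\mu$ be square-summable, with costate $\pi$ and residual $w$. Then,

$$\sum_t\mu_t^*y_t=\pi_0^*R^{-1}\xi_0+\sum_tw_t^*v_t.\tag{12}$$

Moreover, if $0\le k\le n$ and $\tau\ge\tau_{k+1}$, then

$$\begin{aligned}\Big|\sum_t\chi_t\mu_t^*y_t\Big|\lesssim{}&\sum_{t\in\mathcal I}\Big[|\sigma_t||\xi_t^{\le k}|+|\pi_{t+1}^{\le k}||g_t|+|w_t||v_t|+(\tau_{k+1}/\tau)|\pi_t||\xi_t|\Big]\\&+\chi_0\,\tau\,\|\mu\|_{\tau,1}|\xi_0|.\end{aligned}\tag{13}$$

**Proof.** By (6) and Definition 3.2,

$$\mu_t^*y_t=\sum_{j=1}^n(\bar\sigma_{j,t}\xi_{j,t}-\bar\pi_{j,t+1}g_{j,t})+w_t^*v_t.\tag{14}$$

By (6a) and (10), the $j$th term of the sum equals

$$(\bar\pi_{j,t}\xi_{j,t}-\bar\pi_{j,t+1}\xi_{j,t+1})/r_j.$$

Summation over $t$ gives (12).

To obtain (13), multiply (14) by $\chi_t$ and sum over $t$. The terms with $j\le k$ and the term $w_t^*v_t$ are bounded directly. With

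$$\Phi_t\triangleq\sum_{j>k}\bar\pi_{j,t}\xi_{j,t}/r_j,$$

the remaining terms add up to

$$\chi_0\Phi_0+\sum_{t\ge1}(\chi_t-\chi_{t-1})\Phi_t.$$

The increments of $\chi$ vanish outside $\mathcal I$ and have modulus at most $1/\tau$, while $|\Phi_t|\le\tau_{k+1}|\pi_t||\xi_t|$. Finally, (11) and (9) give

$$|\Phi_0|\lesssim\sum_{j>k}\tau_j\|\mu\|_{\tau_j,1}|\xi_0|\le n\tau\|\mu\|_{\tau,1}|\xi_0|.\qquad\square$$

## 4. Approximate Optimality Conditions

**4.1. Relaxed Problem.** Let $Z_0$ be a closed convex set with $0\in Z_0\subseteq\kappa\mathbb B$, and let $d(y)\triangleq\operatorname{dist}(y,Z_0)$. Later, $Z_0$ will be a slightly tightened copy of $Z$. Fix

$$q\triangleq4(n+1)(n+3),\qquad0<\alpha\le1.$$

Let $\omega(s)\triangleq(s/\alpha)^q$ for $0\le s\le1$, and continue $\omega$ by its tangent line for $s>1$. This function is convex and strictly increasing, with $\omega(\alpha)=1$. Since $s\omega'(s)\le q\omega(s)$, it satisfies $\omega(2s)\le2^q\omega(s)$. Define

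$$\phi(y)\triangleq(1/2)|y|^2+\int_0^{d(y)}\omega(s)\,ds,\qquad H\triangleq1+q\alpha^{-q}.\tag{15}$$

Then, $\nabla\phi(y)=y+\nu(y)$, where the multiplier $\nu(y)$ vanishes on $Z_0$ and equals $\omega(d(y))\nabla d(y)$ elsewhere. In particular, $|\nu(y)|=\omega(d(y))$.

The integral in (15) is the infimal convolution of the indicator of $Z_0$ with the convex function $y\mapsto\int_0^{|y|}\omega$, whose Hessian is bounded by $H-1$. Hence, it is convex and its gradient has Lipschitz constant at most $H-1$. It follows that $|y|^2\le2\phi(y)\le H|y|^2$ and that, for all $y,\tilde y$, there is a real symmetric matrix $M$ with

$$\nabla\phi(y)-\nabla\phi(\tilde y)=M(y-\tilde y),\qquad I\preceq M\preceq HI.\tag{16}$$

To see (16), mollify $\phi$, average the Hessian over the segment from $\tilde y$ to $y$, and take a limit point of the resulting matrices.

The relaxed problem is

$$V(x)\triangleq\min\Big\{\sum_{t\ge0}\phi(y_t):\ y\text{ is a real trajectory from }x\Big\}.\tag{17}$$

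By (8), the objective is a strongly convex differentiable function of $v\in\ell_2$, and

$$x'Px\le2V(x)\le Hx'Px.\tag{18}$$

We call stationarity residual of a real trajectory $y$ the residual $w$ of the sequence $\mu_t=\nabla\phi(y_t)$. By (12), $w$ is the gradient of the objective with respect to $v$. Thus, (17) has a unique optimizer, characterized by $w=0$, and every tail of an optimizer is an optimizer. We denote by $v^\circ(x)$ the first input of the optimizer from $x$, and by $\Pi(x)$ the initial costate $\pi_0$ of the corresponding sequence $\mu$.

**4.2. A Priori Error Bounds.** The next result plays the role of Lemma 4.4 and Theorem 4.2 of Ref. 2. Both the violation of the optimality conditions and the error are now measured stage by stage.

**Theorem 4.1.** There is a number $G=(2^nH)^{cn}\ge H$ with the following property. Let $(\xi,v,y)$ be a trajectory, and let $\mu_t=M_ty_t$, where the $M_t$ are real symmetric matrices with $I\preceq M_t\preceq HI$. Let $\pi$ and $w$ be the costate and the residual of $\mu$. Then,

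$$\|y\|_\infty+\|v\|_\infty+\|\pi\|_\infty\le G(|\xi_0|+\|w\|_\infty).\tag{19}$$

**Proof.** We pass from each time scale to the next faster one. Put

$$b\triangleq|\xi_0|+\|w\|_\infty,\qquad Y_0\triangleq0,\qquad Y_k\triangleq\|y\|_{\tau_k,2},\quad k=1,\dots,n+1.$$

Fix $0\le k\le n$ and $\tau\ge\tau_{k+1}$, and let $Y\triangleq\|y\|_{\tau,2}$. By Lemma 3.2 and (9),

$$\|\xi\|_{\tau,2}+\|v\|_{\tau,2}+\|g\|_{\tau,2}\lesssim Y,\qquad\|\pi\|_{\tau,2}+\|\sigma\|_{\tau,2}\lesssim HY,$$

$$\|\xi^{\le k}\|_\infty\lesssim Y_k,\qquad\|\pi^{\le k}\|_\infty\lesssim HY_k.$$

The left-hand side of (13) is at least $\sum_{t=s}^{s+\tau-1}|y_t|^2$. Divide (13) by $\tau$, apply the Cauchy-Schwarz inequality, and take the supremum over $s$. For some $\Theta=2^{cn}$, we get

$$Y^2\le\Theta HY[Y_k+b+(\tau_{k+1}/\tau)Y].$$

With $\tau=\lceil2\Theta H\rceil\tau_{k+1}$, this yields $Y\le2\Theta H(Y_k+b)$. By (9),

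$$Y_{k+1}\lesssim H^2(Y_k+b).$$

After $n+1$ steps, $\|y\|_\infty=Y_{n+1}\le(2^{cn}H^2)^{n+1}b$. The bounds on $v$ and $\pi$ follow from Lemma 3.2. □

**Corollary 4.1.** Let $y,\tilde y$ be real trajectories from $x,\tilde x$, with stationarity residuals $w,\tilde w$. Then,

$$\|y-\tilde y\|_\infty+\|v-\tilde v\|_\infty\le G(|E(x-\tilde x)|+\|w-\tilde w\|_\infty).$$

The functions $v^\circ$ and $\Pi$ vanish at the origin and have Lipschitz constant $G$ with respect to the norm $|Ex|$.

**Proof.** By (16), Theorem 4.1 applies to $y-\tilde y$. The optimizer from the origin is zero. □

**4.3. Primal Feasibility.** A comparison of total costs shows only that the optimizer of (17) is close to $Z_0$ on average over the slowest time scale. This leaves room for short, large violations. The following theorem excludes them.

**Theorem 4.2.** There is an absolute constant $c_0$ with the following property. Let $0<\beta\le1/2$ and $\alpha=\beta^2/(2^{c_0n}\kappa)$, so that

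$$H\le(2^n\kappa/\beta)^{cn^2}.\tag{20}$$

If some real trajectory $z^0$ from $x$ has all its values in $Z_0$, then the optimizer $y$ of (17) satisfies $d(y_t)\le\beta$ for all $t\ge0$.

**Proof.** Step 1: Reduction. It suffices to prove the assertion under the additional assumption $\|y\|_\infty\le2\kappa$. Indeed, the hypothesis holds at $\theta x$ for every $\theta\in[0,1]$, with the trajectory $\theta z^0$. By Corollary 4.1, the supremum norm of the optimizer from $\theta x$ is continuous in $\theta$, and it vanishes for $\theta=0$. Whenever this norm is at most $2\kappa$, the assertion makes it at most $\kappa+\beta<2\kappa$. Hence, it never reaches $2\kappa$.

Write $\nu_t\triangleq\nu(y_t)$ and

$$m_0\triangleq1,\qquad m_k\triangleq1+\|\nu\|_{\tau_k,1},\quad k=1,\dots,n+1,\qquad\gamma\triangleq\alpha/(2^{c_1n}\kappa).$$

Here, $c_1\ge3$ is an absolute constant to be chosen, and the constants implicit in $\lesssim$ will not depend on it. We claim that

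$$m_{k+1}\le2^q\gamma^{-(2n+6)}m_k,\qquad k=0,\dots,n.\tag{21}$$

Fix $k$, and let $\tau\triangleq\lceil1/\gamma\rceil\tau_{k+1}$. If $k\ge1$ and $\tau>\gamma\tau_k$, then $\tau_k/\tau_{k+1}\le2/\gamma^2$ and (21) follows from (9). So, assume that either $k=0$ or $\tau\le\gamma\tau_k$.

Step 2: Comparison trajectory. Let $\Xi\triangleq(8/\gamma)^{n+1}m_k$. For each position $s$ of the window, we construct a real trajectory $z$ with $\|z\|_\infty\le2\kappa$ such that, if $\tilde\xi$ denotes the state of $y-z$,

$$\chi_0\tilde\xi_0=0,\tag{22a}$$

$$|\tilde\xi_t^{\le k}|\lesssim\gamma\kappa,\qquad t\in\mathcal I,\tag{22b}$$

$$\omega(d(z_t))\le\Xi,\qquad t\ge0.\tag{22c}$$

By Lemma 3.2, any trajectory with output bounded by $4\kappa$ has $\|\xi\|_\infty+\|g\|_\infty\lesssim\kappa$. By (6a), it therefore satisfies

$$|\xi_{j,t+i}-\lambda_j^i\xi_{j,t}|\lesssim i\,r_j\kappa.\tag{23}$$

If $k=0$ or $s<\tau$, take $z=z^0$. Then, $\tilde\xi_0=0$ and $d(z_t)=0$, so that (22a) and (22c) hold. For $k=0$, (22b) is void. Otherwise, $tr_j\le3\tau r_k\le6\gamma$ for $t\in\mathcal I$ and $j\le k$, and (22b) follows by applying (23) to $y-z$ from time zero.

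If $k\ge1$ and $s\ge\tau$, then $\chi_0=0$. In this case, we average $y$ over time shifts which nearly preserve its slow coordinates. Since $\tau_k>1$, the phases $\vartheta_j\triangleq\lambda_j/|\lambda_j|$ are defined for $j\le k$. Let $l\triangleq\lfloor\gamma\tau_k\rfloor$, so that $l\ge\gamma\tau_k/2$. Divide the unit circle into at most $8/\gamma$ arcs of length at most $\gamma$. Some product of $k$ arcs contains the point $(\vartheta_1^i,\dots,\vartheta_k^i)$ for at least $l(\gamma/8)^k$ of the integers $i=0,\dots,l-1$. Subtracting the smallest of these integers from each of them, we get a set $\mathcal N\subseteq\{0,\dots,l-1\}$ with

$$|\mathcal N|\ge l(\gamma/8)^k,\qquad|\vartheta_j^i-1|\le\gamma,\quad i\in\mathcal N,\ j\le k.$$

Define the real trajectory

$$z_t\triangleq(1/|\mathcal N|)\sum_{i\in\mathcal N}y_{t+i}.$$

For $i\in\mathcal N$ and $j\le k$, we have $ir_j\le2\gamma$ and $|\lambda_j^i-1|\le\gamma+ir_j\le3\gamma$. Together with (23), this proves (22b). By the convexity of $\omega\circ d$,

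$$\omega(d(z_t))\le(1/|\mathcal N|)\sum_{i\in\mathcal N}|\nu_{t+i}|\le\tau_km_k/|\mathcal N|\le\Xi,$$

which is (22c).

Step 3: Upper estimate. Apply (13) to the trajectory $y-z$ and the sequence $\mu=y+\nu$, whose residual is zero. Lemma 3.2 and (9) give

$$\|\pi\|_{\tau,1}+\|\sigma\|_{\tau,1}\lesssim\kappa+\|\nu\|_{\tau,1},\qquad\|\pi^{\le k}\|_\infty\lesssim\kappa m_k.$$

Using (22a), (22b), and $\tau_{k+1}/\tau\le\gamma$, we obtain

$$(1/\tau)\sum_t\chi_t\mu_t'(y_t-z_t)\lesssim\gamma\kappa\|\nu\|_{\tau,1}+\kappa^2m_k.$$

If $c_1$ is large enough, it follows that

$$(1/\tau)\sum_t\chi_t\mu_t'(y_t-z_t)\le(\alpha/2)\|\nu\|_{\tau,1}+2^{cn}\kappa^2m_k.\tag{24}$$

Step 4: Lower estimate. By the convexity of $d$,

$$\nu_t'(y_t-z_t)\ge|\nu_t|[d(y_t)-d(z_t)].$$

If $d(y_t)\ge d(z_t)+\alpha$, the right-hand side is at least $\alpha|\nu_t|$. Otherwise, (22c) gives

$$|\nu_t|\le\omega(2\max\{d(z_t),\alpha\})\le2^q\Xi,$$

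and the right-hand side is at least $-2\kappa|\nu_t|\ge\alpha|\nu_t|-3\kappa2^q\Xi$. Since $y_t'(y_t-z_t)\ge-4\kappa^2$, in both cases

$$\mu_t'(y_t-z_t)\ge\alpha|\nu_t|-7\kappa^22^q\Xi.$$

Insert this into (24) and take the supremum over $s$. Since $\|\nu\|_{\tau,1}$ is finite, we get

$$\|\nu\|_{\tau,1}\lesssim\kappa^22^q\Xi/\alpha.$$

By (9), $m_{k+1}\lesssim\kappa^22^q\Xi/(\alpha\gamma)$. For $c_1$ large enough, the implicit constant and the numbers $8$, $\kappa$, $\kappa/\alpha$ are each at most $1/\gamma$. This proves (21).

Step 5: Conclusion. Iterating (21), and recalling that $q=2(n+1)(2n+6)$, we find

$$\omega(d(y_t))\le m_{n+1}\le(2^{n+1}\gamma^{-1/2})^q.$$

With $c_0=c_1+4$, we have

$$2^{n+1}\alpha\gamma^{-1/2}=2^{n+1}(2^{c_1n}\kappa\alpha)^{1/2}\le\beta.$$

Hence, $\omega(d(y_t))\le(\beta/\alpha)^q=\omega(\beta)$. □

## 5. Suboptimal Receding Horizon Control

We now apply the first move of (17) at each time step, with an error. The errors must not accumulate, although the transient may last arbitrarily many steps.

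**5.1. Feasibility.** We show that the perturbed closed-loop trajectory itself satisfies the optimality conditions of (17) approximately. The key fact is that an input error changes the $j$th costate only in proportion to the rate $r_j$.

**Lemma 5.1.** If $\xi(x)-\xi(\tilde x)=RFe$ for some $e\in\mathbb R^{n_u}$, then

$$|R^{-1}[\Pi(x)-\Pi(\tilde x)]|\lesssim G|e|.$$

**Proof.** Let $M_t$ be the matrices which (16) associates with the optimizers from $x$ and $\tilde x$. For $h\in\mathbb C^n$, let $y[h]$ be the complex trajectory with $\xi_0=h$ that minimizes $\sum_ty_t^*M_ty_t$. By (8) and (12), it exists, depends linearly on $h$, and is characterized by the fact that the sequence $M_ty_t[h]$ has zero residual. Write the initial costate of this sequence as $\Psi h$. Theorem 4.1 gives $\|\Psi\|\le G$.

By (12),

$$\sum_ty_t[h]^*M_ty_t[\tilde h]=h^*\Psi^*R^{-1}\tilde h.$$

The left-hand side is a Hermitian form. Therefore, $\Psi^*R^{-1}=R^{-1}\Psi$. The difference of the two optimizers is $y[RFe]$, and so

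$$R^{-1}[\Pi(x)-\Pi(\tilde x)]=R^{-1}\Psi RFe=\Psi^*Fe.\qquad\square$$

**Theorem 5.1.** Let $y$ be a real trajectory whose inputs are $v_t=v^\circ(x_t)+e_t$, and let $y^\circ$ be the optimizer of (17) from the same initial state. Then,

$$\|y-y^\circ\|_\infty\lesssim G^2\|e\|_\infty.$$

**Proof.** Let $\tilde y_t$ and $\tilde x_{t+1}$ be the first output and the next state of the optimizer from $x_t$. Then,

$$y_t-\tilde y_t=De_t,\qquad\xi(x_{t+1})-\xi(\tilde x_{t+1})=RFe_t.$$

Since the tail of an optimizer is optimal, the costate equation and the condition $w=0$ at the first stage read

$$\Pi(x_t)=\Lambda^*\Pi(\tilde x_{t+1})+R[L^*\Pi(\tilde x_{t+1})+C^*\nabla\phi(\tilde y_t)],$$

$$0=F^*\Pi(\tilde x_{t+1})+D^*\nabla\phi(\tilde y_t).$$

Put $\hat\pi_t\triangleq\Pi(x_t)$ and $\mu_t\triangleq\nabla\phi(y_t)$. By Lemma 5.1,

$$\Pi(\tilde x_{t+1})=\hat\pi_{t+1}+Rh_t,\qquad|h_t|\lesssim G|e_t|.$$

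Also, $|\mu_t-\nabla\phi(\tilde y_t)|\le H|e_t|$. As $\Lambda^*$ and $R$ commute, substitution yields

$$\hat\pi_t=\Lambda^*\hat\pi_{t+1}+R(L^*\hat\pi_{t+1}+C^*\mu_t+f_t),$$

$$|f_t|+|F^*\hat\pi_{t+1}+D^*\mu_t|\lesssim G|e_t|.$$

Let $\pi$ be the costate of $\mu$. By Corollary 4.1, $\hat\pi$ is bounded, so that $\hat\pi-\pi$ is the bounded solution of (10) with forcing $f$. Lemma 3.2 gives $\|\hat\pi-\pi\|_\infty\lesssim G\|e\|_\infty$. Consequently, the stationarity residual of $y$ satisfies $\|w\|_\infty\lesssim G\|e\|_\infty$, and Corollary 4.1 completes the proof. □

**5.2. Stability and Performance.** From now on,

$$0<\epsilon\le1/2,\qquad\Gamma\triangleq2^n\kappa/\epsilon.$$

**Lemma 5.2.** There is an absolute constant $c_2$ with the following property. Let $2^{c_2n}H\delta^2\le\epsilon/4$, and let $\hat v$ be any function with $|\hat v(x)-v^\circ(x)|\le\delta|Ex|$ on $\mathbb R^n$. Then, every solution of the closed loop $v_t=\hat v(x_t)$ is square-summable, and

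$$\sum_t|y_t|^2\le(1+\epsilon/2)\,2V(x_0).$$

**Proof.** Let $e_t\triangleq\hat v(x_t)-v^\circ(x_t)$. Add $e_t$ to the first input of the optimizer from $x_t$, and leave its later inputs $v$ unchanged. By (8), the output changes by a sequence of $\ell_2$ norm $|e_t|$. The first-order change of the objective is zero. Hence,

$$\phi(y_t)+V(x_{t+1})\le V(x_t)+(H/2)|e_t|^2.$$

By summation and (18),

$$J_T\triangleq\sum_{t<T}|y_t|^2+x_T'Px_T\le2V(x_0)+H\delta^2\sum_{t<T}|\xi_t|^2.$$

The number $J_T$ is the squared $\ell_2$ norm of the output of the trajectory which follows the closed loop until time $T$ and then uses $v=0$. By Lemma 3.2, $\sum_{t<T}|\xi_t|^2\le2^{c_2n}J_T$ for a suitable $c_2$. Thus, $(1-\epsilon/4)J_T\le2V(x_0)$ for every $T$. □

The next lemma shows that a uniform tightening of the constraints costs little.

**Lemma 5.3.** There is a number $\eta$, with $\Gamma^{-cn^2}\le\eta\le\epsilon$, such that from every $x\in(1-\epsilon)X$ there is a real trajectory with values in $(1-\eta)Z$ and cost at most $(1+\epsilon/4)J^*(x)$.

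**Proof.** By scaling, some real trajectory from $x$ has its values in $(1-\epsilon)Z$. Apply Theorem 4.2 with $Z_0=(1-\epsilon)Z$ and $\beta=\epsilon/2$, and let $H_1\le\Gamma^{cn^2}$ be the resulting value of $H$. By (3), the optimizer $z$ of (17) has its values in $(1-\epsilon/2)Z$. By (18), its cost is at most $H_1x'Px\le H_1J^*(x)$.

Let $z^{\rm opt}$ attain $J^*(x)$, and let $\theta\triangleq\epsilon/(4H_1)$. The trajectory $(1-\theta)z^{\rm opt}+\theta z$ has its values in $(1-\theta\epsilon/2)Z$. By convexity, its cost is at most $(1+\theta H_1)J^*(x)$. Take $\eta=\theta\epsilon/2$. □

We now fix the relaxation: $Z_0=(1-\eta)Z$, $\beta=\eta/2$, and $\alpha$ is as in Theorem 4.2.

**Theorem 5.2.** There is an absolute constant $c_3$ such that, for every problem satisfying the assumptions of Section 2 and every $0<\epsilon\le1/2$, the tolerance

$$\delta\triangleq(2^n\kappa/\epsilon)^{-c_3n^5}$$

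has the following properties:

(i) $|Ex|\le1/\delta$ on $X$; $v^\circ(x)=0$ if $|Ex|\le\delta$; and $|v^\circ(x)-v^\circ(\tilde x)|\le|E(x-\tilde x)|/\delta$ for all $x,\tilde x$.

(ii) Let $\hat v:X\to\mathbb R^{n_u}$ be any function, continuous or not, such that

$$|\hat v(x)-v^\circ(x)|\le\delta\min\{1,|Ex|\},\qquad x\in X.\tag{25}$$

Then, the feedback $u=Kx+S^{-1/2}\hat v(x)$ makes the origin asymptotically stable. For every $x_0\in(1-\epsilon)X$, the closed loop remains in $X$, fulfills (2), converges to the origin, and satisfies

$$\sum_{t\ge0}|y_t|^2\le(1+\epsilon)J^*(x_0).\tag{26}$$

(iii) Condition (25) holds if, for each $x\in X$, $\hat v(x)$ is the first input of any real trajectory from $x$ whose stationarity residual satisfies

$$|w_t|\le\delta^2\min\{1,|Ex|\},\qquad t\ge0.$$

**Proof.** By Lemma 5.3, (20), and Theorem 4.1,

$$H\le\Gamma^{cn^4},\qquad G\le\Gamma^{cn^5}.$$

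Therefore, we can choose $c_3$ so large that $G\delta\le1/2$, that Lemma 5.2 applies, and that the bound of Theorem 5.1 is at most $\eta/2$ when $\|e\|_\infty\le\delta$.

(i) From each $x\in X$, there is a trajectory with output bounded by $\kappa$. By Lemma 3.2, $|Ex|\lesssim\kappa$, which gives the first assertion for $c_3$ large enough. Next, let $|Ex|\le\delta$, and let $y$ be the trajectory from $x$ with $v=0$. Theorem 4.1 with $M_t=I$ gives $\|y\|_\infty\le G\delta\le1/2$. Hence, $y_t\in Z_0$ and $\nabla\phi(y_t)=y_t$ for all $t$. The stationarity residual is then $v=0$, so that $y$ is optimal. The Lipschitz bound follows from Corollary 4.1.

(ii) For the purpose of the proof, extend $\hat v$ by setting $\hat v=v^\circ$ outside $X$. Let $x_0\in(1-\epsilon)X$. Since $2\phi(y)=|y|^2$ on $Z_0$, Lemma 5.3 gives

$$2V(x_0)\le(1+\epsilon/4)J^*(x_0).$$

By Lemma 5.2, the closed loop is square-summable and satisfies (26). Theorem 4.2 applies at $x_0$, again by Lemma 5.3. Combining it with Theorem 5.1, we get

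$$y_t\in(1-\eta)Z+(\eta/2)\mathbb B+(\eta/2)\mathbb B\subseteq Z,\qquad t\ge0.$$

Every tail of the closed-loop trajectory is thus admissible and has finite cost. Hence, $x_t\in X$ for all $t$, and the extension of $\hat v$ is never used. Lyapunov stability follows from (26), because $J^*(x)=x'Px$ near the origin.

(iii) This follows from Corollary 4.1 and $G\delta\le1$. □

**Remark 5.1.** Let $Z=\{y:a_i'y\le1\text{ for all }i\}$ be a polytope. By (3), $|a_i|\le1$. Along the optimizer from $x\in(1-\epsilon)X$, each multiplier $\nu_t$ is a nonnegative combination of normals $a_i$ whose slacks lie between $\eta/2$ and $3\eta/2$. Thus, our scheme is a particular infinite-horizon form of the relaxed KKT conditions (12) of Ref. 2, written in the input $v$. Stationarity and complementarity are relaxed, while primal and dual feasibility are not. Theorem 5.2 uses the prescribed relation between slacks and multipliers, and makes no claim about arbitrary solutions of the conditions of Ref. 2.

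**5.3. Complexity.** Since any function satisfying (25) may be used, it is enough to sample $v^\circ$ on a grid.

**Theorem 5.3.** For every problem satisfying the assumptions of Section 2 and every $0<\epsilon\le1/2$, there is a piecewise affine law

$$u=Kx+b_i,\qquad\text{if }x\in\mathcal P_i,\quad i=1,\dots,N,\tag{27}$$

with all the closed-loop properties of Theorem 5.2(ii). The cells $\mathcal P_i$ are disjoint translates of one half-open parallelotope, they cover $X$, and

$$N\le(2^n\kappa/\epsilon)^{cn^6}.$$

**Proof.** In the coordinates $Ex$, partition the space into half-open cubes of side $\delta^3/\sqrt n$, and retain those which meet $EX$. On each cell, let $\hat v$ be the value of $v^\circ$ at the center. Each point is within $\delta^3/2$ of its center. By Theorem 5.2(i), the error is zero if $|Ex|\le\delta/2$, and is at most $\delta^2/2$ everywhere. Hence, (25) holds. As $|Ex|\le1/\delta$ on $X$, there are at most $(4\sqrt n\,\delta^{-4})^n$ cells. □

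The cell which contains $x$ is found by scaling and rounding the entries of $Ex$. Therefore, (27) is evaluated with $O(n^2+nn_u)$ arithmetic operations and one table access.

**Remark 5.2.** If a continuous-time plant is sampled while $\mathcal Z$ is kept fixed and $W$ is kept fixed up to a scalar factor, the same bound on $N$ holds for every sampling period at which the sampled pair is stabilizable. If $\mathcal Z=-\mathcal Z$ and only constraint fulfillment and stability are required, we may choose $W$ from the John ellipsoid of $\mathcal Z$. Then, $\kappa\le\sqrt{n+n_u}$, and the bound depends on $n,n_u,\epsilon$ alone.

**Remark 5.3.** Suppose that $J^*$ in (26) is replaced by the optimal cost under the constraints $(1-\epsilon)\mathcal Z$. Then, Lemma 5.3 is not needed and we may take $\eta=\epsilon$. The exponents $n^5$ and $n^6$ become $n^3$ and $n^4$.

## 6. Examples

**Example 6.1.** We show that constructions based on an invariant polytope cannot have a description of uniformly bounded size. Let $n=n_u=2$, let $A$ be the rotation by $\theta=2\pi/k$, where $k\ge7$ is an integer, and let

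$$B=\theta^3I,\qquad W=I,\qquad\mathcal Z=[-1,1]^4.$$

Then, $\kappa=2$. The feedback $u=-Ax$ shows that $X$ contains the unit disk.

Let $\mathcal P\subseteq[-1,1]^2$ be a controlled invariant convex polygon containing $(1/2)X$, and let $h(\psi)$ be its support function in the direction of angle $\psi$. Invariance implies

$$h(\psi-\theta)\le h(\psi)+\sqrt2\,\theta^3.$$

Going once around the circle, we see that $h$ varies by $O(\theta^2)$ on the multiples of $\theta$. Since $h$ has Lipschitz constant $\sqrt2$, it varies by $O(\theta)$ on the whole circle. Thus, the boundary of $\mathcal P$ lies in an annulus of inner radius at least $1/2$ and width $O(\theta)$. Each edge has length $O(\sqrt\theta)$, so that there are at least $c\sqrt k$ edges. This applies to the invariant feasible sets of Ref. 2 and to the domains of vertex controllers (Ref. 19), as soon as they contain $(1/2)X$.

The Riccati equation gives here $P\succeq\theta^{-3}I$. The stability condition of Ref. 2, Theorem 5.2, allows a loss of at most one unit of cost. For $|x|\ge1/2$, this is at most a fraction $4\theta^3$ of the optimal value. In contrast, the tolerance of our Theorem 5.2 and the bound of Theorem 5.3 do not depend on $k$.

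**Example 6.2.** We show that neither $\epsilon$ nor $\kappa$ can be removed from Theorem 5.3. Let $n=2$, $n_u=1$, $A=0$, $B=0$, so that $X$ is the projection of $\mathcal Z$ onto the state space. For $\epsilon\le1/16$ and an integer $k\ge1$, put

$$\rho\triangleq1-2\sqrt\epsilon,\qquad b\triangleq\rho^{2k}/6,\qquad x^j\triangleq(\rho^j,\rho^{2j}),\quad j=0,\dots,k.$$

Let $\mathcal Z$ be the convex hull of the cube $[-b,b]^3$ and the points $(x^j,(-1)^j)$. With $W=I/b^2$, condition (3) holds for $\kappa=\sqrt3/b$.

The linear function $2\rho^{-j}x_1-\rho^{-2j}x_2$ equals one at $x^j$. It is at most $1-4\epsilon$ at the other points $x^i$ and on the cube. Hence, if $((1-\epsilon)x^j,u)\in\mathcal Z$, any representation of this point as a convex combination of the generators gives weight at least $3/4$ to $(x^j,(-1)^j)$. It follows that $(-1)^ju\ge1/2$.

Consider a piecewise affine law which fulfills (2) on $(1-\epsilon)X$ and is described by $M$ affine functions, counting both cell inequalities and control laws. The points $(1-\epsilon)x^j$ lie on a parabola, and the input alternates in sign at them. On each of the $k$ closed arcs between consecutive points, one of the nonzero functions must vanish. Each such function has at most two zeros on the parabola, and each zero lies on at most two arcs. Since $\log\kappa\le\log11+8k\sqrt\epsilon$, we obtain

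$$M\ge k/4\ge\log(\kappa/11)/(32\sqrt\epsilon).$$

For a law of the form (27), $M\le5N$.

## 7. Conclusions

We have studied how far the optimality conditions of constrained linear-quadratic control can be relaxed, and how many cells a suboptimal explicit law requires, for compact convex constraints and positive-definite stage costs. Once a fraction $\epsilon$ of the domain and of the performance is given up, and complementarity is relaxed in a prescribed way, stability imposes no restriction that depends on the dynamics. The normalized tolerance and the number of cells are bounded in terms of $n$, $\kappa$, and $\epsilon$ only.

Three points remain open. The offline effort needed to solve (17) at the grid points has not been bounded independently of the plant. There is a wide gap between Theorem 5.3 and Example 6.2, and it would be useful to know whether the exponent $O(n^6)$ can be lowered to $O(n)$. Finally, we do not know whether a uniform tolerance exists on $(1-\epsilon)X$ when the multipliers are left free, as in Ref. 2.

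## References

1. Bemporad, A., Morari, M., Dua, V., and Pistikopoulos, E. N., *The Explicit Linear Quadratic Regulator for Constrained Systems*, Automatica, Vol. 38, pp. 3–20, 2002.
2. Bemporad, A., and Filippi, C., *Suboptimal Explicit Receding Horizon Control via Approximate Multiparametric Quadratic Programming*, Journal of Optimization Theory and Applications, Vol. 117, pp. 9–38, 2003.
3. Johansen, T. A., and Grancharova, A., *Approximate Explicit Constrained Linear Model Predictive Control via Orthogonal Search Tree*, IEEE Transactions on Automatic Control, Vol. 48, pp. 810–815, 2003.
4. Bemporad, A., and Filippi, C., *An Algorithm for Approximate Multiparametric Convex Programming*, Computational Optimization and Applications, Vol. 35, pp. 87–108, 2006.
5. Jones, C. N., and Morari, M., *Polytopic Approximation of Explicit Model Predictive Controllers*, IEEE Transactions on Automatic Control, Vol. 55, pp. 2542–2553, 2010.
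6. Hertneck, M., Köhler, J., Trimpe, S., and Allgöwer, F., *Learning an Approximate Model Predictive Controller with Guarantees*, IEEE Control Systems Letters, Vol. 2, pp. 543–548, 2018.
7. Li, X., and You, K., *ReLU Networks for Model Predictive Control: Network Complexity and Performance Guarantees*, arXiv:2601.16764, 2026.
8. Yuz, J., Goodwin, G., Feuer, A., and De Doná, J., *Control of Constrained Linear Systems Using Fast Sampling Rates*, Systems and Control Letters, Vol. 54, pp. 981–990, 2005.
9. Lamakani, L., and Pistikopoulos, E. N., *Towards Fewer Control Laws via Continuous-Time Multiparametric Programming*, arXiv:2606.21031, 2026.
10. Shin, S., Anitescu, M., and Zavala, V. M., *Exponential Decay of Sensitivity in Graph-Structured Nonlinear Programs*, SIAM Journal on Optimization, Vol. 32, pp. 1156–1183, 2022.
11. Zhao, H., Anitescu, M., and Na, S., *Overlapping Schwarz Scheme for Linear-Quadratic Programs in Continuous Time*, arXiv:2510.04478, 2025.
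12. Boyd, S., and Doyle, J., *Comparison of Peak and RMS Gains for Discrete-Time Systems*, Systems and Control Letters, Vol. 9, pp. 1–6, 1987.
13. Feller, C., and Ebenbauer, C., *Relaxed Logarithmic Barrier Function Based Model Predictive Control of Linear Systems*, IEEE Transactions on Automatic Control, Vol. 62, pp. 1223–1238, 2017.
14. Pfrommer, D., Padmanabhan, S., Ahn, K., Umenberger, J., Marcucci, T., Mhammedi, Z., and Jadbabaie, A., *Improved Sample Complexity of Imitation Learning for Barrier Model Predictive Control*, arXiv:2410.00859, 2024.
15. Rossiter, J. A., Kouvaritakis, B., and Rice, M. J., *A Numerically Robust State-Space Approach to Stable-Predictive Control Strategies*, Automatica, Vol. 34, pp. 65–73, 1998.
16. Heuberger, P. S. C., Van den Hof, P. M. J., and Wahlberg, B., Editors, *Modelling and Identification with Rational Orthogonal Basis Functions*, Springer, London, UK, 2005.
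17. Giaquinta, M., *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, Princeton, New Jersey, 1983.
18. Tao, T., and Vu, V. H., *Additive Combinatorics*, Cambridge University Press, Cambridge, UK, 2006.
19. Gutman, P. O., and Cwikel, M., *Admissible Sets and Feedback Control for Discrete-Time Linear Dynamical Systems with Bounded Controls and States*, IEEE Transactions on Automatic Control, Vol. 31, pp. 373–376, 1986.
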